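# PAC-Bayesian Relative Entropy Bounds for Matrix-Valued Losses: the Method of Types without Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the method of types and the PAC-Bayes-kl theorem from probability vectors to positive semidefinite matrices of unit trace. Such a matrix of order $d$ has on the order of $d^2$ parameters, and the observations need not commute. We show that the classical bounds for $d$ outcomes nevertheless hold unchanged. For the average $\hat\rho_m$ of $m$ independent observations with mean $\rho$, the Belavkin–Staszewski relative entropy satisfies $\mathbb P\{D_{\rm BS}(\hat\rho_m\|\rho)\ge\epsilon\}\le\binom{m+d-1}{d-1}e^{-m\epsilon}$. It also satisfies $\sqrt{mD_{\rm BS}}\le\sqrt{2(d-1)}+\sqrt{\ln(1/\delta)}$ with probability $1-\delta$. No larger lower semicontinuous divergence admits such bounds. For the Umegaki relative entropy we determine the worst-case exponential moment exactly: it equals the multinomial one. In that case $d$ can also be replaced by an effective dimension, which may be finite in a Hilbert space. Both results yield PAC-Bayes bounds in which the dimension is added to the complexity of the posterior.

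**Keywords:** Machine Learning, PAC-Bayes generalization bounds, Matrix-Valued Loss, Quantum Relative Entropy, Method of Types, Concentration Inequality

## 1 Introduction

PAC-Bayesian theory (McAllester, 1999) compares the empirical and true risks of a randomized predictor, uniformly over the posterior distribution from which the predictor is drawn. In the theorem of Seeger (2002) and Maurer (2004), the comparison is made in relative entropy. A single inequality then covers both the slow rate $1/\sqrt m$ and the fast rate $1/m$ of small risks, with no variance to estimate and no parameter to tune.

Behind this theorem lies the method of types (Csiszár, 1998). The empirical distribution of $m$ draws from $d$ outcomes is at relative entropy at least $\epsilon$ from the truth with probability at most $\binom{m+d-1}{d-1}e^{-m\epsilon}$. Agrawal (2020) and Guo and Richardson (2021) sharpened this estimate. Seldin and Tishby (2010) and Adams et al. (2024) gave PAC-Bayes bounds for risks that are probability vectors.

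In this paper the risk is a *density matrix*, that is, a positive semidefinite matrix of unit trace. The basic example is the second moment of a normalized feature map, possibly learned from the sample. This matrix determines the reconstruction error of every subspace. Its entropy and relative entropy are the objects of kernel information theory (Bach, 2023). Two questions arise.

1. Relative entropy has several matrix versions. Which is the largest one for which the method of types holds?
2. Is the price governed by the $d$ eigenvalues, or by all $d^2$ entries?

To our knowledge, existing results do not answer these questions. Matrix concentration inequalities (Ahlswede and Winter, 2002; Tropp, 2012; Martinez-Taboada and Ramdas, 2026) control extreme eigenvalues, and Morvant et al. (2012) carried such an inequality over to Gibbs classifiers. Summing an operator norm bound over $d$ directions multiplies its confidence and complexity terms by the dimension. Sreekumar and Weinberger (2026) derive relative entropy guarantees for empirical density matrices from the matrix Hoeffding and Bernstein inequalities. Li and Tseng (2026) build confidence sequences for matrix means from the regret of exponential weights over density matrices. That regret bound grows with the affine dimension of this set, which is of order $d^2$. The quantum method of types of Grootveld (2026) concerns a different model, in which copies of an unknown state are measured.

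The closest evidence for a price of order $d$ comes from Koolen et al. (2011). They proved that the matrix Laplace and Krichevsky–Trofimov predictors have the same worst-case regret as the classical ones. A method-of-types bound can be deduced from this when the mean is a multiple of the identity, in which case the mean commutes with every observation.

We answer both questions for an arbitrary mean. The largest admissible divergence is that of Belavkin and Staszewski (1982), and the classical count of types is a valid prefactor for it. For the smaller Umegaki divergence, even the exact constant of the commutative theorem is preserved. No assumption is made on the spectrum of the mean.

Sec. 2 fixes the notation and Sec. 3 recalls the commutative theorem. Sec. 4 states our bounds, their optimality and some consequences. The two main proofs occupy Sec. 5 and Sec. 6, and Sec. 7 lists what remains open.

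## 2 Setting and Notations

### 2.1 General Problem Setting

Let $\mathcal D_d$ be the set of real or complex density matrices of order $d$. We observe examples $z_1,z_2,\dots$, which are i.i.d. unless stated otherwise. We are given a family $\mathcal F$ of hypotheses and a jointly measurable loss $X(f,z)\in\mathcal D_d$. The true and empirical risks of $f$ are
$$\rho^f=\mathbb E_z X(f,z)\qquad;\qquad \hat\rho_m^f=\frac1m\sum_{t=1}^mX(f,z_t).$$
A positive semidefinite loss of trace at most one fits this setting after appending the diagonal entry $1-\operatorname{tr}X$.

The prior $\mathfrak P$ on $\mathcal F$ is fixed before the data are seen. For a posterior $\mathfrak Q$, the Gibbs risks are $\rho^{\mathfrak Q}=\mathbb E_{f\sim\mathfrak Q}\rho^f$ and $\hat\rho_m^{\mathfrak Q}=\mathbb E_{f\sim\mathfrak Q}\hat\rho_m^f$. When a single hypothesis is considered, we write $X_t$, $\rho$ and $\hat\rho_m$.

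The Kullback–Leibler divergence is denoted by $KL$, and $kl(a,b)$ is its value for two Bernoulli laws. Throughout, $\delta\in(0,1)$ and
$$\varphi(y)=y\ln y-y+1\qquad(y\ge0).$$

### 2.2 Conventions and Basics on Matrix Relative Entropies

We write $A^*$ for the adjoint, $\preceq$ for the semidefinite order and $\|\cdot\|_1$ for the trace norm. For $A\succeq0$ and $B\succ0$, the Umegaki and Belavkin–Staszewski relative entropies are
$$D(A\|B)=\operatorname{tr}A(\ln A-\ln B)\qquad;\qquad D_{\rm BS}(A\|B)=\operatorname{tr}A\ln\big(A^{1/2}B^{-1}A^{1/2}\big).$$
The logarithm of a singular matrix is taken on its range. If $B$ is singular, both quantities are computed on the range of $B$ when it contains that of $A$, and are $+\infty$ otherwise. For commuting density matrices, both reduce to $KL$.

We use the following standard facts (Hiai and Petz, 1991; Ohya and Petz, 1993; Hiai and Mosonyi, 2017). We have $D\le D_{\rm BS}$, and both are nonnegative on density matrices. Each $\Delta\in\{D,D_{\rm BS}\}$ is jointly convex and positively homogeneous on pairs of positive semidefinite matrices. Hence
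$$\Delta(A_1+A_2\|B_1+B_2)\le\Delta(A_1\|B_1)+\Delta(A_2\|B_2).\tag{1}$$

For density matrices $\sigma$ and $\rho\succ0$, we also have
$$D_{\rm BS}(\sigma\|\rho)=\operatorname{tr}\rho\,\varphi\big(\rho^{-1/2}\sigma\rho^{-1/2}\big).\tag{2}$$
This follows from $MM^*\ln(MM^*)=M\ln(M^*M)M^*$ with $M=\rho^{-1/2}\sigma^{1/2}$.

## 3 The Usual PAC-Bayes-kl Theorem

Two constants govern the commutative case:
$$N_d(m)=\binom{m+d-1}{d-1}\qquad;\qquad \xi_d(m)=\sum_{n_1+\dots+n_d=m}\binom{m}{n_1,\dots,n_d}\prod_{i=1}^d\Big(\frac{n_i}m\Big)^{n_i}.$$
The first is the number of types, and $\xi_d(m)\le N_d(m)$. For fixed $d$, their logarithms grow as $(d-1)\ln m$ and $\frac{d-1}2\ln m$ respectively.

**Theorem 1** (Seeger, 2002; Maurer, 2004; Adams et al., 2024). *Suppose that all the matrices $X(f,z)$ are diagonal, and identify them with probability vectors. For every $m$, with probability at least $1-\delta$,*
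$$\forall\mathfrak Q,\qquad m\,KL(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})\le KL(\mathfrak Q\|\mathfrak P)+\ln\frac{\xi_d(m)}\delta .$$

The proof reduces to the $d$ extreme points of the simplex and sums over types. The extreme points of $\mathcal D_d$ form a continuum, so this argument is not available for matrices.

## 4 Matrix PAC-Bayes-kl Bounds

### 4.1 Main Result: a Bound in Belavkin–Staszewski Relative Entropy

Our first theorem does not require independence.

**Theorem 2.** *Suppose that $\mathbb E[X(f,z_t)\mid z_1,\dots,z_{t-1}]=\rho^f$ for all $f$ and $t$. Each of the following statements holds with probability at least $1-\delta$.*

*(a) For all $m\ge1$ and all $\mathfrak Q$,*
$$m\,D_{\rm BS}(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})\le KL(\mathfrak Q\|\mathfrak P)+\ln\frac{N_d(m)}\delta .$$

*(b) With $m$ and $\eta>0$ fixed in advance, for all $\mathfrak Q$,*
$$m\,D_{\rm BS}(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})\le(1+\eta)\Big[KL(\mathfrak Q\|\mathfrak P)+\ln\frac1\delta\Big]+2\Big(1+\frac1\eta\Big)(d-1).$$

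*(c) For all $m\ge1$ and all $\mathfrak Q$,*
$$m\,D_{\rm BS}(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})\le4\Big[KL(\mathfrak Q\|\mathfrak P)+d-1+\ln\frac{(2+\log_2m)^2}\delta\Big].$$

*Proof.* See Section 5. ∎

**Corollary 1.** *For a single hypothesis and every $\epsilon>0$,*
$$\mathbb P\{D_{\rm BS}(\hat\rho_m\|\rho)\ge\epsilon\}\le N_d(m)e^{-m\epsilon}.$$
*Moreover, with probability at least $1-\delta$,*
$$m\,D_{\rm BS}(\hat\rho_m\|\rho)\le\beta,\qquad\text{where }\ \beta=\Big(\sqrt{2(d-1)}+\sqrt{\ln(1/\delta)}\Big)^2 .$$

*Proof.* Take $\mathfrak Q=\mathfrak P$ to be a point mass. For the first claim, which is trivial unless $N_d(m)e^{-m\epsilon}<1$, let $\delta$ decrease to this value in (a). For the second, take $\eta=\sqrt{2(d-1)/\ln(1/\delta)}$ in (b); the case $d=1$ is trivial. ∎

For a single hypothesis, (c) is a confidence sequence for $\rho$. Its sets are convex and depend only on the running average. Their radius in $D_{\rm BS}$ is $O\big((d+\ln\ln m+\ln\frac1\delta)/m\big)$.

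### 4.2 The Exact Constant for the Umegaki Relative Entropy

For $\rho\succ0$, the Bogoliubov–Kubo–Mori inner product of two Hermitian matrices is
$$\langle A,B\rangle_\rho=\int_0^\infty\operatorname{tr}\big[A(\rho+sI)^{-1}B(\rho+sI)^{-1}\big]\,ds .$$
In an eigenbasis of $\rho$, with eigenvalues $r_i$,
$$\langle A,A\rangle_\rho=\sum_{i,j}\ell_{ij}|A_{ij}|^2,\qquad \ell_{ij}=\int_0^\infty\frac{ds}{(r_i+s)(r_j+s)}\le\frac1{2r_i}+\frac1{2r_j}.\tag{3}$$

For a random density matrix $X$ with mean $\rho$, we define the *effective dimension*
$$d_*=\mathbb E\langle X,X\rangle_\rho .$$
If $\rho$ is singular we work on its range, which contains that of $X$ almost surely. By (3) and $X^2\preceq X$, we have $d_*\le\mathbb E\operatorname{tr}\rho^{-1}X\le d$. The sum in (3) also defines $d_*$ for positive operators of unit trace on a separable Hilbert space.

For $a\ge1$, let
$$G_{a,m}(\gamma)=\sum_{k=0}^m\binom mk\Big(\frac\gamma m\Big)^k\prod_{i=0}^{k-1}(a-1+i).$$
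For integer $a$, this is the polynomial obtained by Guo and Richardson (2021) for a multinomial with $a$ outcomes.

**Theorem 3.** *Let $X_1,\dots,X_m$ be i.i.d. density matrices, or i.i.d. density operators on a separable Hilbert space with $d_*<\infty$. For all $\gamma\in(0,1]$,*
$$\mathbb E\,e^{\gamma mD(\hat\rho_m\|\rho)}\le G_{d_*,m}(\gamma).\tag{4}$$
*For $\gamma<1$, the right-hand side is at most $(1-\gamma)^{-(d_*-1)}$. Moreover, for every positive definite $\rho\in\mathcal D_d$,*
$$\max\ \mathbb E\,e^{mD(\hat\rho_m\|\rho)}=\xi_d(m),\tag{5}$$
*where the maximum is over all laws on $\mathcal D_d$ with mean $\rho$.*

*Proof.* See Section 6. ∎

The multinomial case of the bound $(1-\gamma)^{-(d-1)}$ is due to Agrawal (2020). Theorem 3 implies that the diagonality assumption can be deleted from Theorem 1.

**Corollary 2.** *Fix $m$ and $\gamma\in(0,1)$, and let $d_*(f)$ be the effective dimension of $X(f,z)$. Each of the following holds with probability at least $1-\delta$, for all $\mathfrak Q$:*
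$$m\,D(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})\le KL(\mathfrak Q\|\mathfrak P)+\ln\frac{\xi_d(m)}\delta,$$
$$\gamma m\,D(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})\le KL(\mathfrak Q\|\mathfrak P)+\ln\frac1\delta+\big(\mathbb E_{f\sim\mathfrak Q}d_*(f)-1\big)\ln\frac1{1-\gamma}.$$

*Proof.* See Section 6.3. ∎

### 4.3 Optimality

The divergence in Theorem 2 cannot be enlarged, even if any subexponential prefactor is allowed.

**Proposition 1.** *Let $\rho\in\mathcal D_d$ be positive definite, let $\Delta:\mathcal D_d\to[0,\infty]$ be lower semicontinuous, and let $c_m=o(m)$. Suppose that for every i.i.d. sequence in $\mathcal D_d$ with mean $\rho$, every $m$ and every $\delta$,*
$$\mathbb P\{m\Delta(\hat\rho_m)>c_m+\ln(1/\delta)\}\le\delta .$$
*Then $\Delta(\sigma)\le D_{\rm BS}(\sigma\|\rho)$ for all $\sigma\in\mathcal D_d$.*

*Proof.* See the Appendix. ∎

This proposition is a short consequence of the variational description of $D_{\rm BS}$ by Matsumoto (2018). What Theorem 2 adds is that this limit is reached at every sample size, with the prefactor of a $d$-letter alphabet. A term linear in $d$ is necessary, since for a multinomial $2m\,KL(\hat\rho_m\|\rho)$ converges in law to a $\chi^2$ variable with $d-1$ degrees of freedom.

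The ratio between the two divergences can be arbitrarily large. Let $X=xx^*$ with $x=(\sqrt{1-p},\pm\sqrt p)$ and a uniform sign, so that $\rho=\operatorname{diag}(1-p,p)$. All $m$ signs are positive with probability $2^{-m}$. On this event $D_{\rm BS}(\hat\rho_m\|\rho)=\ln2$, which is the exact exponent, whereas $D(\hat\rho_m\|\rho)\to0$ as $p\to0$.

### 4.4 Consequences for Learning

Let $\epsilon$ be any of the above bounds on $D(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})$ or on $D_{\rm BS}(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})$. The data processing and Pinsker inequalities for $D$ (Ohya and Petz, 1993) give
$$\sup_{0\preceq A\preceq I}kl\big(\operatorname{tr}A\hat\rho_m^{\mathfrak Q},\operatorname{tr}A\rho^{\mathfrak Q}\big)\le\epsilon\qquad;\qquad\|\hat\rho_m^{\mathfrak Q}-\rho^{\mathfrak Q}\|_1\le\sqrt{2\epsilon}.$$
Suppose that $X(f,z)=f(z)f(z)^*$ for a feature map $f$ of unit norm, and that $A$ projects onto the orthogonal complement of a subspace. Then $\operatorname{tr}A\rho^f$ is the reconstruction error of that subspace. We thus obtain a $kl$ bound for all subspaces at once, with features learned on the same sample. Its complexity is of order $KL(\mathfrak Q\|\mathfrak P)+d$, although the subspaces have up to order $d^2$ parameters.

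The next consequence concerns prediction with the matrix logarithmic loss $-\operatorname{tr}X\ln\sigma$, whose excess risk is $D(\rho\|\sigma)$.

**Corollary 3.** *Let $\sigma_m=(m\hat\rho_m+I)/(m+d)$ and let $\beta$ be as in Corollary 1. With probability at least $1-\delta$,*
$$D(\rho\|\sigma_m)\le\frac{d+2\beta+7\beta\ln(1+7d\beta)}m .$$

The last one concerns the entropy $H(\rho)=-\operatorname{tr}\rho\ln\rho$ of a kernel covariance operator.

**Corollary 4.** *Let $X_t=x_tx_t^*$, where the $x_t$ are i.i.d. unit vectors of a separable Hilbert space and $d_*<\infty$. Then*
$$\mathbb E\,|H(\hat\rho_m)-H(\rho)|\le\frac{d_*-1}m+\frac{1+\ln d_*}{\sqrt m}.$$

Both corollaries are proved in the Appendix. In Corollary 4, $d_*=\int_0^\infty\mathbb E\,(x^*(\rho+sI)^{-1}x)^2ds$. The corresponding bound of Bach (2023) has a leading term of order $(\sqrt c+\ln m)/\sqrt m$, where $c$ is an integral of the same kind with a supremum over $x$ in place of the expectation.

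## 5 Proof of Theorem 2

We first bound the effect of one observation on $D_{\rm BS}$ by a linear function of that observation. This produces a family of supermartingales, which we then average over the prior. Deriving concentration from a pathwise betting inequality is a known method (Orabona and Jun, 2024). The new ingredient is Lemma 1.

### 5.1 A One-Step Inequality

Fix a positive definite $\rho\in\mathcal D_d$. For $S\succeq0$ with trace $t$, set
$$F(S)=D_{\rm BS}(S\|\rho)-t\ln t .$$
Then $F(0)=0$, and $F(S)=t\,D_{\rm BS}(S/t\,\|\,\rho)$ for $t>0$.

**Lemma 1.** *For every $S\succeq0$ with trace $t$, there is a matrix $B\succeq0$ with $\operatorname{tr}B\rho=t$ such that*
$$\forall X\in\mathcal D_d,\qquad e^{F(S+X)-F(S)}\le\frac{\operatorname{tr}\big[(B+\rho^{-1})X\big]}{t+1}.\tag{6}$$
*In particular, $\mathbb E\,e^{F(S+X)-F(S)}\le\frac{t+d}{t+1}$ whenever $\mathbb EX=\rho$.*

*Proof.* On $\mathcal D_d$, the left-hand side of (6) is convex in $X$ and the right-hand side is linear. Since $B$ will not depend on $X$, it suffices to treat $X=xx^*$ with $x$ a unit vector. Put $a=x^*\rho^{-1}x$. If $S=0$, then $F(X)=\ln a$ and (6) holds with $B=0$. Assume now that $t>0$.

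*Step 1: a tangent bound in the inverse of the second argument.* For $Z\succ0$, let
$$\psi(Z)=D_{\rm BS}(S\|Z^{-1})=\operatorname{tr}S\ln\big(S^{1/2}ZS^{1/2}\big).$$
The matrix $S^{1/2}ZS^{1/2}$ is positive definite on the range of $S$, so $\psi$ is smooth. The logarithm is operator monotone and operator concave (Bhatia, 1997), so $\psi$ is nondecreasing and concave. Also, $\psi(cZ)=\psi(Z)+t\ln c$ for $c>0$.

Let $\Gamma$ be the gradient of $\psi$ at $\rho^{-1}$. Monotonicity gives $\Gamma\succeq0$. Differentiating the scaling identity at $c=1$ gives $\operatorname{tr}\Gamma\rho^{-1}=t$. By concavity, for all $c>0$,
$$\psi(Z)=\psi(Z/c)+t\ln c\le\psi(\rho^{-1})+\frac{\operatorname{tr}\Gamma Z}c-t+t\ln c .$$
The choice $c=\operatorname{tr}(\Gamma Z)/t>0$ yields
$$\psi(Z)\le D_{\rm BS}(S\|\rho)+t\ln\frac{\operatorname{tr}\Gamma Z}t.\tag{7}$$
We set $B=\rho^{-1}\Gamma\rho^{-1}$, so that $B\succeq0$ and $\operatorname{tr}B\rho=t$. Put $w=x^*Bx$.

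*Step 2: assigning a part of $\rho$ to the new observation.* For $\theta>0$, let $\alpha=\theta/(1+\theta a)$. Since $\alpha a<1$, the matrix $\rho-\alpha X$ is positive definite. The Sherman–Morrison formula gives
$$Z:=(\rho-\alpha X)^{-1}=\rho^{-1}+\theta\rho^{-1}X\rho^{-1},\qquad\text{so that}\qquad\operatorname{tr}\Gamma Z=t+\theta w .$$
We have $D_{\rm BS}(X\|\alpha X)=\ln(1/\alpha)=\ln(a+1/\theta)$. By (1) and (7),
$$\begin{aligned}D_{\rm BS}(S+X\|\rho)&\le D_{\rm BS}(S\|\rho-\alpha X)+D_{\rm BS}(X\|\alpha X)\\&\le D_{\rm BS}(S\|\rho)+t\ln\Big(1+\frac{\theta w}t\Big)+\ln\Big(a+\frac1\theta\Big).\end{aligned}$$

*Step 3: choice of $\theta$.* Take $\theta=1/w$, or let $\theta\to\infty$ if $w=0$. In both cases,
$$D_{\rm BS}(S+X\|\rho)\le D_{\rm BS}(S\|\rho)+t\ln\frac{t+1}t+\ln(a+w).$$
Subtracting $(t+1)\ln(t+1)$ from both sides gives $F(S+X)\le F(S)+\ln\frac{a+w}{t+1}$, which is (6). The last claim follows from $\operatorname{tr}[(B+\rho^{-1})\rho]=t+d$. ∎

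### 5.2 A Family of Supermartingales

To remove the term $d\ln m$, we start the process from $\kappa$ fictitious observations equal to $\rho$. The next lemma bounds the resulting shrinkage of the divergence.

**Lemma 2.** *For $\gamma\in(0,1)$ and $v\ge-1$, we have $\varphi(1+\gamma v)\ge\varphi(1-\gamma)\,\varphi(1+v)$.*

*Proof.* Let $c=\varphi(1-\gamma)>0$. The inequality $\ln(1-\gamma)\le-\gamma$ gives $c\le\gamma^2$. The function $g(v)=\varphi(1+\gamma v)-c\,\varphi(1+v)$ satisfies $g(-1)=g(0)=g'(0)=0$, and
$$(1+v)g''(v)=\frac{\gamma^2(1+v)}{1+\gamma v}-c .$$
The right-hand side is increasing in $v$, negative near $-1$ and nonnegative at $0$. So there is $v_0\in(-1,0]$ such that $g$ is concave on $[-1,v_0]$ and convex on $[v_0,\infty)$. On the second interval, $g\ge0$ because $g(0)=g'(0)=0$. On the first, $g\ge0$ because it is nonnegative at both ends. ∎

**Lemma 3.** *Fix a hypothesis, under the assumption of Theorem 2. For each $\kappa\ge0$, there is a nonnegative supermartingale $(M_m^\kappa)_{m\ge0}$ with $M_0^\kappa=1$ such that, for $m\ge1$,*
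$$M_m^0=\frac{e^{mD_{\rm BS}(\hat\rho_m\|\rho)}}{N_d(m)},\tag{8}$$
*and, for $\kappa>0$ and $u=\ln(1+m/\kappa)$,*
$$M_m^\kappa\ge\exp\Big(\frac u{u+2}\,mD_{\rm BS}(\hat\rho_m\|\rho)-u(d-1)\Big).\tag{9}$$

*Proof.* If $\rho$ is singular, we work on its range. This range contains that of every $X_t$ almost surely, and Lemma 1 holds there with a smaller $d$. Define
$$M_m^\kappa=e^{F(\kappa\rho+X_1+\dots+X_m)}\prod_{t=0}^{m-1}\frac{\kappa+t+1}{\kappa+t+d}.$$
Since $F(\kappa\rho)=0$, we have $M_0^\kappa=1$. Lemma 1, applied conditionally on the past, shows that $M^\kappa$ is a supermartingale. For $\kappa=0$ the product equals $1/N_d(m)$, which is (8).

For $\kappa>0$, Bernoulli's inequality gives
$$\prod_{t=0}^{m-1}\frac{\kappa+t+d}{\kappa+t+1}\le\prod_{t=0}^{m-1}\Big(1+\frac1{\kappa+t}\Big)^{d-1}=e^{u(d-1)}.$$
Let $\gamma=m/(m+\kappa)=1-e^{-u}$ and $V=\rho^{-1/2}\hat\rho_m\rho^{-1/2}-I$. We use (2) and apply Lemma 2 to the eigenvalues of $V$:
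$$F(\kappa\rho+m\hat\rho_m)=\frac m\gamma\operatorname{tr}\rho\,\varphi(I+\gamma V)\ge\frac{\varphi(1-\gamma)}\gamma\,mD_{\rm BS}(\hat\rho_m\|\rho).$$
Finally, $e^u-1\ge u+u^2/2$ gives
$$\frac{\varphi(1-\gamma)}\gamma=1-\frac u{e^u-1}\ge\frac u{u+2}.$$
This proves (9). ∎

### 5.3 Change of Measure

The following step is the usual one (Seeger, 2002). It is applied here to a convex function of matrix-valued risks, as in Morvant et al. (2012).

**Lemma 4.** *Let $\Delta\in\{D,D_{\rm BS}\}$, let $c>0$, and let $b$ be a bounded measurable function on $\mathcal F$. Consider a sample for which*
$$\mathbb E_{f\sim\mathfrak P}\exp\big(c\,\Delta(\hat\rho_m^f\|\rho^f)-b(f)\big)\le1/\delta .$$
*Then, for all $\mathfrak Q$,*
$$c\,\Delta(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})\le KL(\mathfrak Q\|\mathfrak P)+\ln\frac1\delta+\mathbb E_{f\sim\mathfrak Q}b(f).$$

*Proof.* By joint convexity and Jensen's inequality, the left-hand side is at most $c\,\mathbb E_{f\sim\mathfrak Q}\Delta(\hat\rho_m^f\|\rho^f)$. Apply the Donsker–Varadhan inequality (Theorem 5 in the Appendix) to $f\mapsto c\,\Delta(\hat\rho_m^f\|\rho^f)-b(f)$. ∎

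By Tonelli's theorem, $\mathbb E_{f\sim\mathfrak P}M_m^\kappa(f)$ is a nonnegative supermartingale started at $1$. As in Chugg et al. (2023), we apply Ville's inequality (Theorem 4 in the Appendix). With probability at least $1-\delta$,
$$\forall m,\qquad\mathbb E_{f\sim\mathfrak P}M_m^\kappa(f)\le1/\delta .$$

### 5.4 Choice of $\kappa$

For $\kappa=0$, Equation (8) and Lemma 4 give statement (a).

For a fixed $\kappa>0$, Equation (9) and Lemma 4 give, with probability at least $1-\delta$, for all $m$ and $\mathfrak Q$,
$$mD_{\rm BS}(\hat\rho_m^{\mathfrak Q}\|\rho^{\mathfrak Q})\le\Big(1+\frac2u\Big)\Big[KL(\mathfrak Q\|\mathfrak P)+\ln\frac1\delta\Big]+(u+2)(d-1),\tag{10}$$
where $u=\ln(1+m/\kappa)$. Choosing $\kappa$ so that $u=2/\eta$ at the given $m$ proves (b).

For (c), apply (10) for each integer $j\ge0$, with $\kappa=2^j$ and with $\delta/((j+1)(j+2))$ in place of $\delta$. These failure probabilities sum to $\delta$. Given $m$, use $j=\lfloor\log_2m\rfloor$. Then $\ln2\le u\le\ln3$, so both $1+2/u$ and $u+2$ are at most $4$. Since $(j+1)(j+2)\le(2+\log_2m)^2$, statement (c) follows. ∎

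## 6 Proof of Theorem 3

We bound the exponential of the relative entropy by a polynomial in the observations, whose expectation can be computed exactly. In Sections 6.1 to 6.3 the dimension is finite, and we may assume $\rho\succ0$. We write $\langle\cdot,\cdot\rangle$ for $\langle\cdot,\cdot\rangle_\rho$. From the definition, for all $X,X'\in\mathcal D_d$,
$$\langle X,X'\rangle\ge0\qquad;\qquad\langle X,\rho\rangle=\operatorname{tr}X=1.\tag{11}$$

### 6.1 A Polynomial Upper Bound

The next lemma is the tangent inequality for the matrix logarithm. It is closely related to the recoverability inequality of Sutter et al. (2017).

**Lemma 5.** *Let $X,\sigma\in\mathcal D_d$ with $\sigma\succeq\lambda X$ for some $\lambda>0$. Then $\operatorname{tr}X(\ln\sigma-\ln\rho)\le\ln\langle X,\sigma\rangle$.*

*Proof.* The derivative of the logarithm at $\rho$ is
$$L(A)=\int_0^\infty(\rho+sI)^{-1}A(\rho+sI)^{-1}ds,$$
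and $L(\rho)=I$. For $A\succ0$ and $c>0$, operator concavity gives $\ln(A/c)\preceq\ln\rho+L(A)/c-I$. Hence
$$\operatorname{tr}X(\ln A-\ln\rho)\le\ln c+\langle X,A\rangle/c-1 .$$
Take $c=\langle X,A\rangle$ and $A=\sigma+\epsilon I$, and let $\epsilon\to0$. The left-hand side converges because the range of $X$ lies in that of $\sigma$. The right-hand side converges because $\langle X,\sigma\rangle\ge\lambda\langle X,X\rangle>0$. ∎

Put $Y_j=X_j-\rho$. By (11), $\langle X_j,X_i\rangle=1+\langle Y_j,Y_i\rangle$. We also have
$$mD(\hat\rho_m\|\rho)=\sum_{j=1}^m\operatorname{tr}X_j(\ln\hat\rho_m-\ln\rho).$$
We apply Lemma 5 to each term. Then, as Guo and Richardson (2021) do for the multinomial, we use $y^\gamma\le1-\gamma+\gamma y$:
$$e^{\gamma mD(\hat\rho_m\|\rho)}\le\prod_{j=1}^m\langle X_j,\hat\rho_m\rangle^\gamma\le\prod_{j=1}^m\Big(1+\frac\gamma m\sum_{i=1}^m\langle Y_j,Y_i\rangle\Big).\tag{12}$$

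### 6.2 Expansion over Cycles

The Hermitian matrices, equipped with $\langle\cdot,\cdot\rangle$, form a real Euclidean space. On this space, define the positive semidefinite operators
$$U(A)=\mathbb E\big[\langle X_1,A\rangle X_1\big]\qquad;\qquad T(A)=\mathbb E\big[\langle Y_1,A\rangle Y_1\big]=U(A)-\langle\rho,A\rangle\rho .$$
We write $\operatorname{Tr}$ for the trace of such operators.

**Lemma 6.** *For all integers $l\ge1$, we have $0\le\operatorname{Tr}T^l\le d_*-1$.*

*Proof.* Since $\operatorname{Tr}T=\mathbb E\langle Y_1,Y_1\rangle=d_*-1$ and $0\preceq T\preceq U$, it suffices to show that the eigenvalues of $U$ are at most $1$.

Let $U(A)=\tau A$ with $A\ne0$, and let $\mu=\max_{X\in\mathcal D_d}|\langle X,A\rangle|$. Density matrices span the space, so $\mu>0$. For a fixed maximizer $X$, Equation (11) gives
$$\tau\mu=\big|\mathbb E\big[\langle X_1,A\rangle\langle X,X_1\rangle\big]\big|\le\mu\,\mathbb E\langle X,X_1\rangle=\mu .$$
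Hence $\tau\le1$. ∎

The last product in (12) expands as
$$\sum_{J\subseteq\{1,\dots,m\}}\Big(\frac\gamma m\Big)^{|J|}\sum_{\pi:J\to\{1,\dots,m\}}\ \prod_{j\in J}\langle Y_j,Y_{\pi(j)}\rangle .$$
Suppose that some $j\in J$ is not in $\pi(J)$. Then the centered variable $Y_j$ appears exactly once in the corresponding term, which therefore has mean zero. In all remaining terms $J\subseteq\pi(J)$, so $\pi$ is a permutation of $J$.

Distinct cycles of $\pi$ involve independent variables. A cycle of length $l$ contributes
$$\mathbb E\big[\langle Y_1,Y_2\rangle\langle Y_2,Y_3\rangle\cdots\langle Y_l,Y_1\rangle\big]=\operatorname{Tr}T^l .$$
Indeed, the product inside the expectation is the trace of the composition of the $l$ independent operators $A\mapsto\langle Y_i,A\rangle Y_i$, each of mean $T$. Therefore
$$\mathbb E\,e^{\gamma mD(\hat\rho_m\|\rho)}\le\sum_{k=0}^m\binom mk\Big(\frac\gamma m\Big)^k\sum_{\pi\in\mathfrak S_k}\ \prod_{C\text{ cycle of }\pi}\operatorname{Tr}T^{|C|},\tag{13}$$
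where $\mathfrak S_k$ is the symmetric group.

Lemma 6 and the classical identity
$$\sum_{\pi\in\mathfrak S_k}b^{\#\text{cycles}(\pi)}=b(b+1)\cdots(b+k-1),$$
used with $b=d_*-1$, give (4). Since $\binom mkm^{-k}\le1/k!$, the binomial series gives $G_{a,m}(\gamma)\le(1-\gamma)^{-(a-1)}$ for $\gamma<1$.

### 6.3 The Case of Equality and the PAC-Bayes Bound

The quantity $G_{a,m}(1)$ is nondecreasing in $a\ge1$, and $d_*\le d$. So $\mathbb E\,e^{mD(\hat\rho_m\|\rho)}\le G_{d,m}(1)$ for every law on $\mathcal D_d$.

Now write $\rho=\sum_ir_ie_ie_i^*$ in an orthonormal basis, and let $X_t=e_ie_i^*$ with probability $r_i$. Then $\langle e_ie_i^*,e_je_j^*\rangle$ equals $1/r_i$ if $i=j$, and $0$ otherwise. If $n_i$ counts the occurrences of $e_ie_i^*$, then at $\gamma=1$ all three members of (12) equal $\prod_i(n_i/(mr_i))^{n_i}$. The expectation of this product is $\xi_d(m)$.

For this law, $U$ is the orthogonal projection onto the diagonal matrices, and $\rho$ is a unit vector in its range. So $T$ is a projection of rank $d-1$, and (13) is an equality whose right-hand side is $G_{d,m}(1)$. Hence $G_{d,m}(1)=\xi_d(m)$, which proves (5).

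To prove Corollary 2, note that for every $f$ both
$$\frac{e^{mD(\hat\rho_m^f\|\rho^f)}}{\xi_d(m)}\qquad\text{and}\qquad(1-\gamma)^{d_*(f)-1}e^{\gamma mD(\hat\rho_m^f\|\rho^f)}$$
have expectation at most $1$. Average each over $\mathfrak P$, apply Markov's inequality, and conclude with Lemma 4.

### 6.4 Extension to Hilbert Spaces

If $\rho$ has finite rank, the finite-dimensional result applies. Otherwise, restrict to the closure of its range and let $(e_i)_{i\ge1}$ be an eigenbasis, with eigenvalues $r_i>0$. Let $P_n$ project onto the span of $e_1,\dots,e_n$, and define
$$\Lambda_n(A)=P_nAP_n+\operatorname{tr}\big[(I-P_n)A\big]\,e_{n+1}e_{n+1}^* .$$
The $\Lambda_n(X_t)$ are i.i.d. density matrices of order $n+1$ with mean $\Lambda_n(\rho)$. By (3), the identity $\ell_{ii}=1/r_i$ and the Cauchy–Schwarz inequality,
$$\langle\Lambda_nX,\Lambda_nX\rangle_{\Lambda_n\rho}=\sum_{i,j\le n}\ell_{ij}|X_{ij}|^2+\frac{(\sum_{i>n}X_{ii})^2}{\sum_{i>n}r_i}\le\langle X,X\rangle_\rho.\tag{14}$$
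Their effective dimension is therefore at most $d_*$.

For every density operator $A$, we have $\Lambda_n(A)\to A$ in trace norm. The Umegaki relative entropy is jointly lower semicontinuous for this norm (Ohya and Petz, 1993). Hence
$$D(\hat\rho_m\|\rho)\le\liminf_nD(\Lambda_n\hat\rho_m\|\Lambda_n\rho),$$
and Fatou's lemma gives (4). ∎

## 7 Discussion and Future Work

We have determined the worst-case exponential moment exactly for $D$, but not for $D_{\rm BS}$. For i.i.d. observations, (5) and (8) place the supremum of $\mathbb E\,e^{mD_{\rm BS}(\hat\rho_m\|\rho)}$ between $\xi_d(m)$ and $N_d(m)$. For fixed $d$, this leaves a factor of two in the coefficient of $\ln m$. The gap does not affect the order of the bounds in Theorem 2(b) and (c).

Our bounds measure the deviation summed over all directions. They do not recover the dependence on $\ln d$ that matrix Chernoff bounds give for the operator norm alone. It would be useful to have a family of inequalities interpolating between the two.

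Finally, the sets $\{\rho:D_{\rm BS}(\hat\rho_m^{\mathfrak Q}\|\rho)\le\epsilon\}$ are convex. Certifying a lower bound on a convex function of the true risk, or an upper bound on a concave one, is thus a convex program. Such certificates could serve as training objectives for representation learning.

## 8 Conclusion

The method of types and the PAC-Bayes-kl theorem hold for density matrices of order $d$, with the constants of an alphabet of $d$ letters. Theorem 2 proves this for the Belavkin–Staszewski relative entropy, uniformly in time and under a martingale assumption. Proposition 1 shows that this divergence is the largest possible. Theorem 3 gives the exact exponential moment for the Umegaki relative entropy, together with a version that depends only on an effective dimension. In both cases, the divergence between the empirical and true Gibbs risks is $O\big((KL(\mathfrak Q\|\mathfrak P)+d+\ln\frac1\delta)/m\big)$.

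## Appendix

**Theorem 4** (Ville's inequality). *If $(M_m)_{m\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P\{\exists m,\ M_m\ge1/\delta\}\le\delta$.*

**Theorem 5** (Donsker–Varadhan inequality). *For every measurable $g$ that is bounded from below,*
$$\mathbb E_{f\sim\mathfrak Q}\,g(f)\le KL(\mathfrak Q\|\mathfrak P)+\ln\mathbb E_{f\sim\mathfrak P}\,e^{g(f)}.$$

**Lemma 7** (Matsumoto, 2018). *Let $\sigma,\rho\in\mathcal D_d$ with $\rho\succ0$. There are $W_1,\dots,W_d\in\mathcal D_d$ and probability vectors $p>0$ and $q$ such that*
$$\rho=\sum_ip_iW_i,\qquad\sigma=\sum_iq_iW_i,\qquad D_{\rm BS}(\sigma\|\rho)=\sum_ip_i\,\varphi(q_i/p_i)=KL(q\|p).$$

*Proof.* Write $\rho^{-1/2}\sigma\rho^{-1/2}=\sum_iy_iv_iv_i^*$ in an orthonormal basis. Take $p_i=v_i^*\rho v_i$, $q_i=y_ip_i$ and $W_i=\rho^{1/2}v_iv_i^*\rho^{1/2}/p_i$, and use (2). ∎

### Proof of Proposition 1

Fix $\sigma$, and take $p$, $q$ and $W_i$ from Lemma 7. Let $X_t=W_i$ with probability $p_i$, so that the mean is $\rho$. Choose probability vectors $q^{(m)}\to q$ whose entries are multiples of $1/m$, and let $\sigma^{(m)}=\sum_iq_i^{(m)}W_i$.

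By the classical lower bound on the probability of a type (Csiszár, 1998),
$$\mathbb P\{\hat\rho_m=\sigma^{(m)}\}\ge\alpha_m:=(m+1)^{-d}e^{-mKL(q^{(m)}\|p)} .$$
The assumption, used with $\delta=\alpha_m/2$, therefore forces
$$m\Delta(\sigma^{(m)})\le c_m+\ln2+d\ln(m+1)+m\,KL(q^{(m)}\|p).$$
Divide by $m$ and let $m\to\infty$. Lower semicontinuity gives $\Delta(\sigma)\le KL(q\|p)=D_{\rm BS}(\sigma\|\rho)$. ∎

### Proof of Corollary 3

We work on the event $D_{\rm BS}(\hat\rho_m\|\rho)\le\epsilon:=\beta/m$ of Corollary 1. Apply Lemma 7 to $(\hat\rho_m,\rho)$ on the range of $\rho$. There are at most $d$ matrices $W_i$, so $I\succeq\frac1d\sum_iW_i$. With $b=1/(dm)$, this gives
$$\sigma_m\succeq\frac m{m+d}\sum_i(q_i+b)W_i .$$
We use (1), pairing the remainder of $\sigma_m$ with the zero matrix. Since $\ln(1+d/m)\le d/m$ and $\sum_i(q_i-p_i)=0$,
$$D(\rho\|\sigma_m)\le\frac dm+\sum_i\Big[p_i\ln\frac{p_i}{q_i+b}-p_i+q_i\Big].$$
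Let $y_i=q_i/p_i$. We distinguish two cases.

- If $y_i\ge1/2$, the bracket is at most $p_i(y_i-1-\ln y_i)\le2p_i\varphi(y_i)$. To see the last inequality, note that $y-1-\ln y$ and $2\varphi(y)$ vanish with their derivatives at $1$, and that $y^{-2}\le2/y$ on $[1/2,\infty)$. These indices contribute at most $2\epsilon$.
- If $y_i<1/2$, then $\varphi(y_i)\ge\varphi(1/2)>1/7$, so these indices have total mass at most $7\epsilon$ under $p$. Each bracket is at most $p_i\ln(p_i/b)\le p_i\ln(1+7\epsilon/b)$. These indices contribute at most $7\epsilon\ln(1+7d\beta)$.

Adding the three contributions proves the claim. ∎

### Proof of Corollary 4

Let $V_t=D(X_t\|\rho)=-x_t^*(\ln\rho)x_t\ge0$. Lemma 5 with $\sigma=X_t$ gives $e^{V_t}\le\langle X_t,X_t\rangle_\rho$. In infinite dimension, the same inequality follows from (14) and lower semicontinuity. Hence $\mathbb E\,e^{V_t}\le d_*$.

The function $y\mapsto(1+\ln y)^2$ is concave and increasing on $[1,\infty)$, so
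$$\mathbb EV_t^2\le\mathbb E(1+V_t)^2\le(1+\ln d_*)^2 .$$
Next, $\mathbb EV_t=H(\rho)$ and $D(\hat\rho_m\|\rho)=\frac1m\sum_tV_t-H(\hat\rho_m)$. Therefore
$$H(\rho)-H(\hat\rho_m)=D(\hat\rho_m\|\rho)-\frac1m\sum_{t=1}^m(V_t-\mathbb EV_t).$$
The last term has expected absolute value at most $(1+\ln d_*)/\sqrt m$. The first term on the right is nonnegative, and Theorem 3 with Jensen's inequality gives
$$\gamma m\,\mathbb ED(\hat\rho_m\|\rho)\le(d_*-1)\ln\frac1{1-\gamma}.$$
Dividing by $\gamma m$ and letting $\gamma\to0$ yields $\mathbb ED(\hat\rho_m\|\rho)\le(d_*-1)/m$. ∎
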